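\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\dfb}{\stackrel{\Delta}{=}}

\title{A Short Proof of Dwell Time Positivity\\ in Lyapunov-Based Event-Triggered Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An exponentially stabilizing control Lyapunov function (CLF) defines an event-triggered controller that retains any prescribed fraction $\sigma<1$ of the continuous-time convergence rate. Proskurnikov and Mazo proved that this controller has locally uniformly positive dwell time, assuming local Lipschitz bounds and a non-degeneracy condition that relates the velocity to the gradient of the CLF. In this paper, we prove their theorem under the same assumptions by dividing a distance by a speed: each sampled state is the center of a ball which the solution must leave before the next event. The resulting dwell time estimate is never smaller than the original one, and has order $1-\sigma$ instead of $(1-\sigma)^2$ as $\sigma\to1$. An example shows that this order cannot be improved in general.
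\end{abstract}

\section{Introduction}

A control Lyapunov function (CLF) reduces stabilization of a nonlinear system to a pointwise task: at each state, choose an input that makes the function decrease~\cite{Artstein,Sontag}. A digital controller can make this choice only at discrete instants. In \emph{event-triggered} control~\cite{Tabuada}, the input is held until some condition on the state calls for a new one. To implement such a controller, one needs a positive lower bound on the time between updates, called the \emph{dwell time}.

Proskurnikov and Mazo~\cite{PM18} studied the controller that updates the input whenever the decay rate of the CLF falls to a fraction $\sigma$ of its nominal value. Their main result~\cite[Theorem~3.13]{PM18} states that the dwell time is positive, uniformly over compact sets of initial conditions. It requires local Lipschitz bounds on the dynamics and on the gradient of the CLF, and a non-degeneracy condition on the closed-loop velocity. The feedback may be discontinuous. The proof first reformulates the non-degeneracy condition and then passes through four auxiliary statements. These solve a differential inequality for the squared displacement, bound the resulting exponential expression, deduce an $O(\sqrt t)$ estimate for the change in the CLF's derivative, and invert that estimate.

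In this paper, we replace this chain by one estimate in the state space. Around each sampled state there is a ball in which no event can occur and the speed at most doubles. The time needed to leave the ball is at least its radius divided by the speed, and the non-degeneracy condition keeps this quotient away from zero. The argument (Lemma~\ref{lem.key}) uses neither the comparison lemma nor Gr\"onwall's inequality. It gives the theorem of~\cite{PM18} under the original assumptions, with an explicit bound that is at least as large at every state.

\section{Preliminaries and problem setup}

The norm $|\cdot|$ is Euclidean, and the gradient $V'(x)$ is a row vector. A function is \emph{locally bounded} if it is bounded on each compact set, and \emph{locally uniformly positive} if its infimum over each compact set is positive.

\subsection{Control Lyapunov functions}

Consider the system
\begin{equation}\label{eq.syst}
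\dot x(t)=F(x(t),u(t)),\qquad x(t)\in\R^d,\quad u(t)\in U\subseteq\R^m.
\end{equation}

\begin{definition}[\cite{PM18}]
Let $V\in C^1(\R^d)$ satisfy $V(0)=0$, $V(x)>0$ for $x\ne0$, and $V(x)\to\infty$ as $|x|\to\infty$. We call $V$ an \emph{exponentially stabilizing CLF} (ES-CLF) with exponent $\gamma>0$ and feedback $\U:\R^d\to U$ if
\begin{equation}\label{eq.clf}
V'(x)F(x,\U(x))\le-\gamma V(x)\quad\forall x,\qquad F(0,\U(0))=0.
\end{equation}
\end{definition}

No regularity of $\U$ is required. From now on $V$, $\gamma$ and $\U$ are fixed, and
\[
W(x,u)\dfb V'(x)F(x,u),\qquad \bar F(x)\dfb F(x,\U(x)),\qquad B(x)\dfb\{y:V(y)\le V(x)\}.
\]
The sets $B(x)$ are compact. Every nonempty compact set $K$ lies in one of them, namely in $B(x_K)$, where $x_K$ maximizes $V$ on $K$.

\subsection{CLF and dwell time estimates}

Tabuada~\cite{Tabuada} obtains a positive dwell time for Lyapunov functions that certify input-to-state stability (ISS) with respect to measurement errors. His proof uses a differential inequality for the ratio of the error to the state. The designs of Ong and Cort\'es~\cite{OngCortes}, which meet a prescribed convergence rate, also assume ISS and a locally Lipschitz feedback. The construction in~\cite{Marchand} is for control-affine systems. The triggering rule in~\cite{Seuret} is a predecessor of the one used below, but comes without a dwell time guarantee. The closest works are~\cite{PM18} and its journal version~\cite{PM20}, which also treats non-exponential rates and self-triggered and periodic event-triggered controllers. Our comparisons of proofs and constants refer to~\cite{PM18}.

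The algorithm, the assumptions, the use of the invariant sets $B(x)$ and the splitting of the increment of $W$ into two terms all come from~\cite{PM18}. Bounding an inter-event time by a distance over a speed is also a familiar device; see, e.g., \cite[Theorem~3.2]{Kishida}, where the triggering margin and the speed bound are constants. Unlike there, our margin vanishes at the origin, so the distance and the speed have to be scaled together. For the integrator $\dot x=u$, our computation is essentially the lower bound on Wolfe step lengths in the proof of Zoutendijk's theorem~\cite[Theorem~3.2]{NW}. What we add is a choice of radius that makes this reasoning work for the general system~\eqref{eq.syst}.

\subsection{Problem setup}

\textbf{Problem.} For a given $\sigma\in(0,1)$, sample the feedback $\U$ so that
\begin{equation}\label{eq.rate}
V(x(t))\le V(x(0))e^{-\sigma\gamma t}\quad\forall t\ge0,
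\end{equation}
and find a positive lower bound on the sampling intervals.

\section{Event-triggered controller and its dwell time}

The algorithm of~\cite{PM18} starts at $t_0=0$ and is given by
\begin{equation}\label{eq.alg}
\begin{gathered}
u(t)=u_n\dfb\U(x(t_n))\quad\text{for }t\in[t_n,t_{n+1}),\\
t_{n+1}=\inf\{t>t_n:\ W(x(t),u_n)=-\sigma\gamma V(x(t))\}.
\end{gathered}
\end{equation}
If the last set is empty, or if $x(t_n)=0$, we put $t_{n+1}=\infty$ and the sequence ends.

\begin{definition}
The \emph{dwell time} $\mathfrak T(x_0)$ of the solution with $x(0)=x_0$ is the infimum of $t_{n+1}-t_n$ over all $n$ with $t_n<\infty$.
\end{definition}

\subsection{The solution between two events}

\begin{assumption}\label{ass.lip}
For each $u\in U$, the vector field $F(\cdot,u)$ is locally Lipschitz.
\end{assumption}

For $x_*\ne0$, the Picard--Lindel\"of theorem then gives a unique maximal solution of
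\[
\dot\xi=F(\xi,\U(x_*)),\qquad \xi(0)=x_*.
\]
Let $T(x_*)$ be the first $t\ge0$ at which $W(\xi(t),\U(x_*))=-\sigma\gamma V(\xi(t))$, or $\infty$ if there is none.

\begin{proposition}\label{prop.hold}
Let Assumption~\ref{ass.lip} hold and $x_*\ne0$. Then $\xi(t)$ exists and lies in $B(x_*)$ for all finite $t\in[0,T(x_*)]$, and
\begin{equation}\label{eq.decay}
\tfrac{d}{dt}V(\xi(t))=W(\xi(t),\U(x_*))<-\sigma\gamma V(\xi(t))\quad\forall t\in[0,T(x_*)).
\end{equation}
\end{proposition}
\begin{proof}
The inequality holds at $t=0$ by~\eqref{eq.clf}, and by continuity it persists until equality occurs. Meanwhile $V$ decreases, so $\xi$ stays in the compact set $B(x_*)$ and cannot blow up.
\end{proof}

Thus~\eqref{eq.alg} determines the solution uniquely on each sampling interval, and $V$ does not increase along it. If $x(t_n)\ne0$, then $t_{n+1}-t_n=T(x(t_n))$. If $x(t_n)=0$, the solution rests at the origin by~\eqref{eq.clf}.

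\subsection{Dwell time positivity}

For $x\neq0$, let $\varrho(x)$ and $\nu(x)$ be the least constants such that
\begin{equation}\label{eq.lip}
\begin{aligned}
|F(y,\U(x))-F(z,\U(x))|&\le\varrho(x)|y-z|,\\
|V'(y)-V'(z)|&\le\nu(x)|y-z|
\end{aligned}
\qquad\forall y,z\in B(x),
\end{equation}
and put $\varrho(0)=\nu(0)=0$. For $x\ne0$, the vectors $V'(x)$ and $\bar F(x)$ are nonzero by~\eqref{eq.clf}; let $\theta(x)$ be the angle between them. Also $\nu(x)>0$, since $0\in B(x)$ and $V'(0)=0$. The next three conditions are Assumptions~3.8--3.10 of~\cite{PM18}.

\begin{assumption}\label{ass.rho}
The function $\varrho$ is locally bounded.
\end{assumption}

\begin{assumption}\label{ass.nu}
The gradient $V'$ is locally Lipschitz.
\end{assumption}

In particular, $\nu$ is locally bounded, because $\nu\le\nu(x_K)<\infty$ on a compact set $K$.

\begin{assumption}\label{ass.nondeg}
There are a locally bounded function $M_1$ and a locally uniformly positive function $M_2$ on $\R^d$ such that
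\begin{equation}\label{eq.nondeg}
|\bar F(x)|\le M_1(x)|V'(x)|,\qquad \cos\theta(x)\le-M_2(x)\qquad\forall x\ne0.
\end{equation}
\end{assumption}

For $x\ne0$, define a radius and a time by
\begin{equation}\label{eq.tau}
r(x)\dfb\frac{(1-\sigma)\,|V'(x)\bar F(x)|}{\varrho(x)|V'(x)|+2\nu(x)|\bar F(x)|},\qquad
\tau_\sigma(x)\dfb\frac{r(x)}{|\bar F(x)|+\varrho(x)r(x)}.
\end{equation}
No event follows a sample at the origin, so we simply put $\tau_\sigma(0)\dfb1$. The following lemma is the key step.

\begin{lemma}\label{lem.key}
Under Assumptions~\ref{ass.lip} and~\ref{ass.nu}, one has $T(x_*)\ge\tau_\sigma(x_*)$ for every $x_*\ne0$.
\end{lemma}
\begin{proof}
Write $\varrho,\nu,r,T$ for the values at $x_*$, and let
\[
f=F(\cdot,\U(x_*)),\qquad p=V'(x_*),\qquad v=f(x_*),\qquad w=-pv\ge\gamma V(x_*).
\]
By~\eqref{eq.tau} and the Cauchy--Schwarz inequality, $\varrho r\le w/|p|\le|v|$. Hence, by~\eqref{eq.lip}, every $y\in B(x_*)$ with $|y-x_*|<r$ satisfies
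\begin{equation}\label{eq.speed}
|f(y)|\le|v|+\varrho r\le2|v|
\end{equation}
and therefore
\begin{equation}\label{eq.noevent}
\begin{aligned}
V'(y)f(y)&=-w+p\,(f(y)-v)+(V'(y)-p)\,f(y)\\
&<-w+\bigl(\varrho|p|+2\nu|v|\bigr)r=-\sigma w\le-\sigma\gamma V(y).
\end{aligned}
\end{equation}
So no event occurs at such a point $y$. Suppose that $T<\infty$. On $[0,T]$ the solution stays in $B(x_*)$, so it must reach distance $r$ from $x_*$. Until it first does, its speed is at most $|v|+\varrho r$ by~\eqref{eq.speed}. Thus $T\ge r/(|v|+\varrho r)=\tau_\sigma(x_*)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm.main}
Let $V$ be an ES-CLF, let $\sigma\in(0,1)$, and let Assumptions~\ref{ass.lip} and~\ref{ass.rho}--\ref{ass.nondeg} hold. Then the dwell time of algorithm~\eqref{eq.alg} satisfies
\begin{equation}\label{eq.main}
\mathfrak T(x_0)\ge\inf_{x\in B(x_0)}\tau_\sigma(x),
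\end{equation}
and the right-hand side is a locally uniformly positive function of $x_0$. It is uniformly positive on $\R^d$ if $\varrho,\nu,M_1$ and $1/M_2$ are globally bounded. For every $x_0$, the closed-loop solution is unique, exists for all $t\ge0$ and satisfies~\eqref{eq.rate}.
\end{theorem}
\begin{proof}
All sampled states lie in $B(x_0)$, so Lemma~\ref{lem.key} gives~\eqref{eq.main}. At any $x\ne0$, formulas~\eqref{eq.tau} and~\eqref{eq.nondeg} yield
\begin{equation}\label{eq.bound}
\frac1{\tau_\sigma}=\varrho+\frac{|\bar F|}{r}
=\varrho+\frac{\varrho+2\nu|\bar F|/|V'|}{(1-\sigma)|\cos\theta|}
\le\varrho+\frac{\varrho+2\nu M_1}{(1-\sigma)M_2}.
\end{equation}
For a compact set $K$, the last expression is bounded on the compact set $B(x_K)$, which contains $B(x_0)$ for every $x_0\in K$. Under the global hypothesis it is bounded on $\R^d$. This proves both positivity claims. In particular, the instants $t_n$ cannot accumulate, so the solution constructed interval by interval exists for all $t\ge0$. Integrating~\eqref{eq.decay} over these intervals gives~\eqref{eq.rate}.
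\end{proof}

The Appendix checks that $\tau_\sigma$ is nowhere smaller than the explicit function constructed in~\cite{PM18}. Hence Theorem~\ref{thm.main} contains \cite[Theorem~3.13]{PM18} together with its constants. Likewise, Proposition~\ref{prop.hold}, Lemma~\ref{lem.key} and~\eqref{eq.bound} contain the key lemma \cite[Lemma~3.12]{PM18}.

\subsection{Extensions}

We record two complements, neither of which is needed above.

\subsubsection{Non-exponential convergence}

Following~\cite{PM20}, replace $\gamma V$ by $g(V)$ in~\eqref{eq.clf} and~\eqref{eq.alg}. Suppose that $g$ is continuous and non-decreasing, with $g(0)=0$ and $g(s)>0$ for $s>0$. Proposition~\ref{prop.hold} is proved as before, and the last step of~\eqref{eq.noevent} now follows from $w\ge g(V(x_*))\ge g(V(y))$. Therefore Theorem~\ref{thm.main} holds with the same formula for $\tau_\sigma$, and with~\eqref{eq.rate} replaced by the inequality $\dot V\le-\sigma g(V)$ between events. This covers the rates $g(s)=\gamma s^q$, $q>1$, considered in~\cite{PM18}.

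\subsubsection{Removing the angle condition}

In the exponential case, half of Assumption~\ref{ass.nondeg} can be omitted.

\begin{proposition}
Let $V$ be an ES-CLF satisfying Assumption~\ref{ass.nu}. If the first inequality in~\eqref{eq.nondeg} holds with a locally bounded $M_1$, then the second holds with the locally uniformly positive function given by $M_2(x)=\gamma/(2\nu(x)M_1(x))$ for $x\ne0$ and $M_2(0)=1$.
\end{proposition}
\begin{proof}
We use the standard estimate for one gradient step (cf.~\cite{Nesterov}), checking that the step stays in $B(x)$. Fix $x\ne0$ and let $p=V'(x)$, $\nu=\nu(x)$ and $\varphi(s)=V(x-sp^\top)$. Since $\varphi'(0)<0$ and $\varphi(s)\to\infty$, the derivative $\varphi'$ has a first positive zero $s_1$. For $s\in[0,s_1]$ the point $x-sp^\top$ lies in $B(x)$, so~\eqref{eq.lip} gives $\varphi'(s)\le-(1-\nu s)|p|^2$. It follows that $s_1\ge1/\nu$ and $0\le\varphi(1/\nu)\le V(x)-|p|^2/(2\nu)$. Consequently,
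\[
-\cos\theta(x)\ge\frac{\gamma V(x)}{|p|\,|\bar F(x)|}\ge\frac{\gamma V(x)}{M_1(x)|p|^2}\ge\frac{\gamma}{2\nu M_1(x)}.\qedhere
\]
\end{proof}

\section{Example: the order $1-\sigma$ is sharp}

By~\eqref{eq.bound}, our estimate has order $1-\sigma$ as $\sigma\to1$. The true dwell time can have the same order. Consider the planar integrator $\dot x=u$ with
\[
V(x)=\tfrac12|x|^2,\qquad \U(x)=-x+2Jx,
\]
where $J$ is the rotation by $\pi/2$. Then $V'\bar F=-|x|^2$ and $|\bar F|=\sqrt5\,|x|$. All assumptions hold, with $\gamma=2$ and, for $x\ne0$, with $\varrho=0$, $\nu=1$ and $M_1=1/M_2=\sqrt5$. Formula~\eqref{eq.tau} gives $\tau_\sigma=(1-\sigma)/10$ there.

Along $\xi(t)=x_*+t\,\U(x_*)$ one has $W=(5t-1)|x_*|^2$ and $\gamma V=(1-2t+5t^2)|x_*|^2$. So a solution with $x_0\ne0$ never reaches the origin, and the length of each of its sampling intervals is the positive root of
\[
5\sigma T^2+(5-2\sigma)T=1-\sigma.
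\]
In particular, $\mathfrak T(x_0)\le(1-\sigma)/3$, so our estimate is within a factor $10/3$ of the exact value for every $\sigma$. For $\sigma=0.9$, the exact dwell time is about $0.030$ and our estimate is $0.01$. The earlier estimate~\eqref{eq.old}, with the best constant $M=5+\sqrt5$, is about $10^{-5}$.

\section{Conclusion}

Under the Lipschitz and non-degeneracy assumptions of~\cite{PM18}, dwell time positivity follows from the two pointwise inequalities~\eqref{eq.speed} and~\eqref{eq.noevent}. They give an explicit estimate whose order in $1-\sigma$ is the best possible for this class of systems. The same proof applies to non-decreasing rate functions, and for exponential rates the angle condition follows from the other assumptions.

\appendix
\section{Comparison with the earlier estimate}

This appendix is not used in the proof of Theorem~\ref{thm.main}. The estimate in~\cite{PM18} is expressed through a function $M>0$ such that
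\begin{equation}\label{eq.M}
|V'|\,|\bar F|+|\bar F|^2\le M\,|V'\bar F|,
\end{equation}
and it reads
\begin{equation}\label{eq.old}
\tilde\tau_\sigma=\min\left\{\frac{(1-\sigma)^2}{\mu^2M^2},\ \frac1{1+2\varrho}\right\},\qquad
\mu=\sqrt e\,\max\{\varrho,(1+\sqrt e)\nu\}.
\end{equation}
Inequality~\eqref{eq.M} implies~\eqref{eq.nondeg} with $M_1=M$ and $M_2=1/M$. So the global hypothesis of~\cite{PM18}, that $\varrho$, $\nu$ and $M$ are bounded, implies the one in Theorem~\ref{thm.main}.

\begin{proposition}
Under Assumptions~\ref{ass.lip} and~\ref{ass.nu}, and for any $M$ satisfying~\eqref{eq.M}, one has $\tau_\sigma\ge\tilde\tau_\sigma$ on $\R^d$.
\end{proposition}
\begin{proof}
At the origin, $\tilde\tau_\sigma\le1=\tau_\sigma$. Elsewhere put $c=|\bar F|/r$, so that $1/\tau_\sigma=\varrho+c$. The inequality $\varrho r\le|\bar F|$, together with~\eqref{eq.tau} and~\eqref{eq.M}, gives
\[
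\varrho\le c\le\frac{M\max\{\varrho,2\nu\}}{1-\sigma}\le\frac{\mu M}{\sqrt e\,(1-\sigma)}.
\]
If $c\le1$, then $\varrho+c\le1+2\varrho$. If $c>1$, then $\varrho+c\le2c\le ec^2\le\mu^2M^2/(1-\sigma)^2$. In both cases $1/\tau_\sigma\le1/\tilde\tau_\sigma$.
\end{proof}

\end{document}
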